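# Attainable Distributions of Projected Belief MDPs: Only the Moments Survive

Claude

*Autonomous unpublished manuscript*

## Abstract

Density projection reduces a continuous-state partially observable Markov decision process (POMDP) to a finite-dimensional MDP by matching moments after every observation. This projected belief MDP draws observations from its own approximate belief, so it need not preserve the distribution of the state, even when the state never moves. In this paper, we determine which distributions it can end up with. For the Gaussian family in any dimension, and for polynomial exponential families of any degree $m\ge2$ on a compact state space, they are exactly the distributions that share the matched moments of the prior. Each is reached, to any accuracy, with a single uncontrolled, time-invariant sensor. The sensor can be arbitrarily weak and can output pure noise outside an arbitrarily small ball. We deduce the exact range of projected values over all sensors for a constant state. Finally, we show that the projection can value an almost blind control problem like a fully observed problem with different dynamics.

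## I. Introduction

A POMDP is equivalent to a Markov decision process (MDP) on beliefs, and for a continuous state the beliefs form an infinite-dimensional space. Zhou, Fu, and Marcus [16] proposed to replace each updated belief by its Kullback–Leibler (KL) projection on an exponential family, which amounts to matching moments. They plan in the resulting *projected belief MDP* and use a particle version of the same recursion online.

The exact belief MDP has a basic consistency property: averaged over the observations, the posterior equals the prior. Thus no sensor can change the distribution of a constant state. In the projected belief MDP, this is guaranteed only for the matched moments. It is natural to ask whether anything else survives. One might expect so, because each projection selects the density of maximum entropy, and because a weak observation causes almost no projection error.

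Existing analyses of density projection, also called assumed density filtering [4], mainly give conditions under which it works. The bounds in [16] are in terms of assumed projection errors, and they grow with the horizon. Boyen and Koller [3] controlled the accumulated error through mixing of the state process. For a constant state, Chen and Ryzhov [6] proved consistency for several approximate Bayesian schemes, and Lee et al. [13] proved an online Bernstein–von Mises theorem under regularity and warm-start conditions. Updating a belief with its own simulated observations is the construction behind martingale posteriors [8], whose parametric asymptotics were studied by Fong and Yiu [9]. These results do not describe the set of limits that arise as the observation model varies.

The closest results in spirit concern persuasion. For a Bayesian receiver, the feasible distributions of posteriors are given by the splitting lemma [1], [11], and they can be approached gradually [7]. Azrieli and Das [2] and Kobayashi [12] showed that a sender can gain by giving a sequence of experiments to a receiver who distorts each posterior. Their sender chooses each experiment after seeing the previous outcomes. Levy et al. [14] obtained a full manipulation result for a receiver who wrongly treats correlated signals as independent. In our setting there is no adaptive sender. The observations are conditionally i.i.d., and their likelihood is correctly specified.

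We prove that nothing survives except the matched moments. For example, let $x\sim N(0,1)$ be a constant state and use the Gaussian family. There is a fixed sensor, responding to $x$ only when $x\in(100,101)$, under which the projected belief MDP predicts that $x$ will be learned almost exactly and will turn out to be close to $\pm1$. Any other distribution with mean 0 and variance 1 can be prescribed instead. The online filter, fed with what is in fact pure noise, reaches the same conclusion at a stopping time.

If a controller could select arbitrary experiments, the characterization would follow from an elementary splitting argument. The difficulty is to remove the controller. We do so by mixing binary tests on widely separated time scales, so that the current belief determines which test takes effect.

Section II formulates the question. Section III describes how a passive sensor can carry out an adaptive sequence of tests. Section IV characterizes the attainable distributions, and Section V applies the result to controlled systems. Section VI concludes. The proofs are in the Appendix.

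## II. Projected Belief MDP

Let $c(x)\in R^D$ list the monomials in $x\in R^n$ of degrees $1,\dots,m$. We treat two cases together:

- *Gaussian case:* $S=R^n$ and $m=2$.
- *Compact case:* $S$ is the closure of a nonempty bounded open set and $m\ge2$.

Let $Z(\theta)=\int_S e^{\theta\cdot c(x)}dx$, and let $M$ be the interior of the convex hull of $c(S)$. The densities $e^{\theta\cdot c}/Z(\theta)$ form a regular minimal exponential family. Hence $\nabla\log Z$ is a real-analytic diffeomorphism from $\{Z<\infty\}$ onto $M$ [5, Chs. 2–3]. We denote its inverse by $\theta(\eta)$ and the Jacobian of the inverse by $\theta'(\eta)$. We write $b_\eta$ for the member of the family with moments $\eta$, and $\langle b,\phi\rangle=\int\phi\,db$. The KL projection of a belief $b$ is $b_\eta$ with $\eta=\langle b,c\rangle$ [16].

Until Section V, the state $x$ is constant. A *sensor* is a strictly positive measurable likelihood $p(y|x)$ on a finite alphabet. Bayes' rule followed by projection gives

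$$\eta_{k+1}=\frac{\langle b_{\eta_k},\,p(y_{k+1}|\cdot)\,c\rangle}{\langle b_{\eta_k},\,p(y_{k+1}|\cdot)\rangle}.\tag{1}$$

In the *planning chain*, which is the state process of the projected belief MDP, $y_{k+1}=y$ with probability $\langle b_{\eta_k},p(y|\cdot)\rangle$. Then $\eta_k$ is a martingale. In the *online filter*, the $y_k$ are i.i.d. from $p(\cdot|x)$.

Let $\mathcal P_2(S)$ be the set of distributions on $S$ with finite second moment, with the Wasserstein metric $W_2$. For $z\in S$, a random $\eta\in M$, and $\nu\in\mathcal P_2(S)$, define

$$\Delta(\eta,z)=\int|x-z|^2b_\eta(x)\,dx,\qquad \bar\Delta(\eta,\nu)=\inf E[\Delta(\eta,X)],$$

where the infimum is over couplings of $\eta$ with $X\sim\nu$. Thus $\bar\Delta$ is small when the belief is nearly a point mass whose location has nearly the distribution $\nu$. Since $m\ge2$, the function $\Delta(\cdot,z)$ is affine.

*Definition 1:* A distribution $\nu\in\mathcal P_2(S)$ is *attainable* from $\eta\in M$ if, for every $\epsilon>0$, there is a sensor whose planning chain started at $\eta$ satisfies $\limsup_k\bar\Delta(\eta_k,\nu)\le\epsilon$.

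*Definition 2:* Let $U\subset S$ be an open ball and let $0<\epsilon<1$. A sensor is *$(U,\epsilon)$-faint* if $p(y|x)=p_0(y)(1+h_y(x))$, where $h_y\in C_c^\infty(U)$ and $|h_y|\le\epsilon$.

Convergence in $W_2$ is equivalent to convergence of the integrals of all continuous functions of at most quadratic growth [15, Theorem 6.9]. In particular, $\eta\mapsto b_\eta$ and $b\mapsto\langle b,c\rangle$ are continuous. Moreover, $\bar\Delta^{1/2}$ is itself the quadratic Wasserstein distance between the laws of $b_\eta$ and $\delta_X$ on $\mathcal P_2(S)$. This gives two facts.

- **(F1)** If random points $\eta^i$ in a fixed compact subset of $M$ converge in law to $\eta$, then $\bar\Delta(\eta^i,\nu)\to\bar\Delta(\eta,\nu)$.
- **(F2)** If $\bar\Delta(\eta^i,\nu)\to0$, then $E[\Phi(b_{\eta^i})]\to\int\Phi(\delta_x)\,\nu(dx)$ for every bounded continuous $\Phi$ on $\mathcal P_2(S)$.

## III. Programming a Passive Sensor

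### A. Tests

Fix an open ball $U\subset S$. For $h\in C_c^\infty(U)$, let $L_h(\theta)=\int h(x)e^{\theta\cdot c(x)}dx$. With $\theta=\theta(\eta)$, define

$$H_h(\eta)=\langle b_\eta,h\rangle=\frac{L_h(\theta)}{Z(\theta)},\qquad V_h(\eta)=\langle b_\eta,(c-\eta)h\rangle=\frac{\nabla L_h(\theta)-\eta L_h(\theta)}{Z(\theta)}.\tag{2}$$

If $\sup|h|<1$, we call $h$ a *test*. A test answers $\sigma=\pm1$ with probability $(1+\sigma h(x))/2$. By (1), its effect on the planning chain is

$$\eta\ \longmapsto\ \eta+\frac{\sigma V_h(\eta)}{1+\sigma H_h(\eta)}\qquad\text{with probability }\frac{1+\sigma H_h(\eta)}2.\tag{3}$$

The increment has mean zero and covariance

$$V_hV_h^T/(1-H_h^2).\tag{4}$$

We say that $h$ is *silent* at $\eta$ if $V_h(\eta)=0$. A silent test changes the posterior only in ways that the projection erases.

### B. Programs

*Definition 3:* A *program* is a finite list $(C_1,h_1),\dots,(C_J,h_J)$. The $C_j$ are disjoint finite subsets of $M$, and $h_j$ is a test that is silent at every point of $C_1\cup\dots\cup C_{j-1}$ and at no point of $C_j$. A *run* starts at a given *root* in $M$, makes the transition (3) with $h=h_j$ whenever it is in $C_j$, and stops on leaving $C=\bigcup_jC_j$.

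A run is a martingale on a finite set whose increments are nonzero until it stops. Hence it stops almost surely, and the mean of its exit point is the root.

The *nodes* of a program are the root, the points of $C$, and their successors. The nodes outside $C$ are its *leaves*. A program *avoids* a finite set $F$ if it has no node in $F$ and all its tests are silent on $F$.

Suppose a second program is rooted at a leaf of a first and avoids all the other nodes of the first. Appending the second list to the first gives a program. Its run follows the first program and, on reaching that leaf, continues with the second.

A *fair run* uses the same maps as a run, but with fair signs $\sigma$. It has the same possible transitions, so it also stops almost surely. The *bias* of a program is the expected sum of $H_h(\eta)^2$ over the steps of its run. The KL divergence of a sign with mean $H$ from a fair sign is at most $H^2$. The chain rule and Pinsker's inequality therefore give

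$$d_{TV}(\text{run},\ \text{fair run})\le\sqrt{\text{bias}/2}.\tag{5}$$

**Algorithm 1:** The sensor associated with a program.

- Input: a program, a number $\alpha\in(0,1)$, and the state $x$. Output: an observation $y$.
- Step 1. Draw $j\in\{1,\dots,J\}$ with probability proportional to $\alpha^{J-j}$.
- Step 2. Draw $\sigma=\pm1$ with probability $(1+\sigma h_j(x))/2$, and return $y=(j,\sigma)$.

The sensor has no access to the belief or to past observations. Nevertheless, when $\eta\in C_i$, the tests more frequent than $h_i$ have no effect. For small $\alpha$, those less frequent than $h_i$ are unlikely to be drawn before it. The belief therefore follows the program.

## IV. Analysis of Attainable Distributions

### A. Main Idea

It remains to build a program with a prescribed exit distribution. Silence at finitely many nodes is a finite set of linear constraints, and these are easy to satisfy. However, the nodes accumulate as the program grows, which could force the total remaining motion to be arbitrarily small. We need to move the belief by a distance that does not depend on the existing nodes.

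For this purpose we construct a test that drives the belief along a short straight segment. We then silence it at the old nodes while changing it only slightly in a thin tube around that segment.

### B. Construction of Tests

For $w\in R^n$, define linear forms $\ell^w_j$ by

$$\theta\cdot c(tw)=\sum_{j=1}^m\ell_j^w(\theta)\,t^j.$$

We omit the superscript when $w=\mathbf e_1=(1,0,\dots,0)$. A point $\theta^*$ is *separated* from a compact set $K\subset R^D$ if, for some $\varsigma\in\{1,-1\}$,

$$\max\{|\ell_m(\theta-\theta^*)|,\ -\varsigma\,\ell_{m-1}(\theta-\theta^*)\}>0\quad\text{for all }\theta\in K.\tag{6}$$

Lemma 1 allows us to silence a test at separated points.

**Lemma 1:** Let $K\subset R^D$ be compact, possibly empty, and let $F$ be a finite set of points separated from $K$. For every $\delta>0$, there is $h\in C_c^\infty(U)$ such that $(L_h,\nabla L_h)$ takes any prescribed values on $F$, and $|L_h|+|\nabla L_h|\le\delta$ on $K$.

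For $n=1$ and $m=2$, the function $L_h$ solves the heat equation, and Lemma 1 is closely related to the Runge theorem of Jones [10]. Lemma 2 supplies the motion along a segment, by an argument of Cauchy–Kovalevskaya type.

**Lemma 2:** Let $\xi_0\in M$ and $d_0\in R^D$ satisfy $\ell_m(\theta'(\xi_0)d_0)\ne0$. There is $\rho_0>0$ such that the following holds for all $(\xi,d)$ near $(\xi_0,d_0)$. The segment $I=\xi+[-\rho_0,\rho_0]d$ lies in $M$, and $\ell_m\circ\theta$ is strictly monotone on it. On a neighborhood of $I$, some sequence $(H_{h_k},V_{h_k})$ with $h_k\in C_c^\infty(U)$ converges uniformly to a smooth pair $(H,V)$ satisfying

$$V(\eta)=d,\qquad H(\eta)=d\cdot(\theta(\eta)-\theta(\xi)),\qquad\eta\in I.$$

### C. Construction of Programs

Lemma 3 gives the basic move. Its constants do not depend on the set to be avoided.

**Lemma 3:** Let $Q\subset M$ be compact, $d_0\ne0$, and $\delta>0$. There are $\rho_0,B>0$ such that, for every $\rho\in(0,\rho_0]$, $\eta\in Q$, finite $F\subset M\setminus\{\eta\}$, and $\epsilon>0$, there is a program with root $\eta$ and the following properties:

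1. It avoids $F$, its tests are bounded by $\epsilon$, and its bias is at most $B\rho^4$.
2. Every node is within $\delta\rho$ of the segment $\eta+[-\rho,\rho]d_0$.
3. With probability at least $1/4$, the exit point is within $\delta\rho$ of an end of this segment.

Lemma 4 combines many such moves.

**Lemma 4:** Let $\xi$ be a random point of $M$ with finitely many values and mean $\eta$. Let $F\subset M\setminus\{\eta\}$ be finite and let $\epsilon>0$. There is a sequence of programs with root $\eta$, avoiding $F$ and with tests bounded by $\epsilon$, whose nodes lie in one compact subset of $M$, whose exit points converge in law to $\xi$, and whose biases tend to zero.

### D. Characterization

We can now answer the question posed in the Introduction.

**Theorem 1:** A distribution $\nu\in\mathcal P_2(S)$ is attainable from $\eta$ if and only if $\langle\nu,c\rangle=\eta$.

Moreover, let $\eta^1,\dots,\eta^r\in M$ be distinct, and let $\nu^i\in\mathcal P_2(S)$ satisfy $\langle\nu^i,c\rangle=\eta^i$. For every open ball $U\subset S$ and every $\epsilon\in(0,1)$, there are one $(U,\epsilon)$-faint sensor and a finite set $C\subset M$ such that, for each $i$:

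**(a)** The planning chain started at $\eta^i$ satisfies $\limsup_k\bar\Delta(\eta_k,\nu^i)\le\epsilon$.

**(b)** For every true state $x\notin U$, the online filter started at $\eta^i$ leaves $C$ at an almost surely finite time $\tau$, and $\bar\Delta(\eta_\tau,\nu^i)\le\epsilon$. The law of $\eta_\tau$ is the same for all such $x$.

Consider now a bounded continuous one-step cost $g(x)$, a discount factor $\gamma\in(0,1)$, and the prior $b_\eta$. The true value is $\langle b_\eta,g\rangle/(1-\gamma)$ for every sensor. The projected value is $J^p=\sum_k\gamma^kE\langle b_{\eta_k},g\rangle$. Let $g_-$ and $g_+$ be the infimum and supremum of $\langle\nu,g\rangle$ subject to $\langle\nu,c\rangle=\eta$.

**Corollary 1:** The closure of the set of values $(1-\gamma)J^p$, over all sensors and discount factors, is $[g_-,g_+]$. For every $v$ in this interval and every $U$ and $\epsilon$, some $(U,\epsilon)$-faint sensor satisfies $\limsup_k|E\langle b_{\eta_k},g\rangle-v|\le\epsilon$.

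*Remark 1:* Under a $(U,\epsilon)$-faint sensor, each posterior is at most $\frac{1+\epsilon}{1-\epsilon}$ times the preceding belief, which belongs to the family. Each projection therefore has KL error at most $\log\frac{1+\epsilon}{1-\epsilon}$. Corollary 1 shows that small one-step errors of this kind give no horizon-free improvement on the moment bounds $g_\pm$. This does not conflict with the value bound in [16], which assumes error bounds over the whole belief space.

*Remark 2:* The effect does not depend on the state being unidentifiable. We may put the pairs $(\emptyset,\epsilon\tanh x_i)$, $i=1,\dots,n$, at the front of the program, dropping the support condition for these tests. The proof of part (a) is unchanged, and the distribution of a single observation now determines $x$.

## V. Application to Controlled Systems

Let $A$ be a finite action set, $P(\cdot|x,a)$ a transition kernel, and $x_0\sim b_{\eta^0}$. In period $t$, the state $x_t$ is observed $N_t$ times through a sensor $p_t$. The controller then chooses $a_t$ and pays $\gamma^tg(x_t,a_t)$, and the state makes a transition.

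The projected belief MDP projects after each observation and after each transition. In the formulation of [16], a transition is thus a step with an uninformative observation. Let $J_*$ and $J^p_*$ be the true and projected optimal values. Let $J_{ol}$ be the true optimal value when there are no observations.

*Assumption 1:* The cost $g(\cdot,a)$ is bounded and continuous. The conditional moments $\kappa(x,a)=\langle P(\cdot|x,a),c\rangle$ belong to $M$, are continuous in $x$, and have at most quadratic growth.

A *closure rule* is a weakly continuous map $\mathcal R:M\to\mathcal P_2(S)$ with $\langle\mathcal R(\eta),c\rangle=\eta$. It defines a fully observed MDP with initial distribution $\mathcal R(\eta^0)$, transition kernel $\mathcal R(\kappa(x,a))$, and cost $g$. We denote its optimal value by $J^{\mathcal R}_*$.

**Theorem 2:** Under Assumption 1, for every closure rule $\mathcal R$ and every $\epsilon>0$, there are sensors $p_t$ and integers $N_t$, all fixed in advance, such that

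$$|J_*-J_{ol}|\le\epsilon\qquad\text{and}\qquad|J^p_*-J^{\mathcal R}_*|\le\epsilon.$$

In the Gaussian case, any random vector $\zeta$ with zero mean and identity covariance gives a closure rule: assign the law of $\mu+\Sigma^{1/2}\zeta$ to the mean $\mu$ and covariance $\Sigma$.

As an illustration, consider an inventory with backlogging, $x_{t+1}=x_t+a_tq-u_t$. Let the cost be bounded and continuous, and let the demand be exponential with mean 5. Take $\zeta=\pm1$ with equal probabilities. Theorem 2 gives sensors that are almost worthless. Yet the projected belief MDP reports almost the value of a perfectly observed inventory whose demand is 0 or 10 with equal probabilities.

## VI. Conclusion

We characterized the distributions that a projected belief MDP can attribute to a constant state. The matched moments are the only constraint, even for one passive, arbitrarily weak sensor. A horizon-free guarantee beyond the moment bounds must therefore use further properties of the sensor or of the dynamics.

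The construction is qualitative. We give no useful bound on the size of the alphabet or on the number of observations, and the results do not imply failure for a particular sensor such as additive Gaussian noise. For the online filter, we proved the conclusion at a stopping time. Whether it can be made to hold at all later times is left open.

## VII. Appendix

***Proof of Lemma 1:*** Map $h$ to the restrictions of $(L_h,\nabla L_h)$ to $K$ and to $F$, an element of $C(K;R^{1+D})\times(R^{1+D})^F$. It suffices to show that the closure of the range contains $\{0\}\times(R^{1+D})^F$. Indeed, we can then approximate a basis of this subspace, and linear combinations with bounded coefficients make the values on $F$ exact.

A continuous functional that annihilates the range gives an identity

$$\sum_{\theta\in F}q_\theta(x)e^{\theta\cdot c(x)}=\int_Ke^{\theta\cdot c(x)}\,(1,c(x))\cdot\mu(d\theta),\qquad x\in U.\tag{7}$$

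Here $\mu$ is a finite vector measure, and the coefficients of the polynomials $q_\theta$ are the $F$-components of the functional. Both sides are entire, so (7) holds on $\mathbb C^n$. By the Hahn–Banach theorem, it is enough to show that every $q_\theta$ is zero.

Suppose $q_{\theta^*}\ne0$. Dividing by $e^{\theta^*\cdot c}$, we may assume $\theta^*=0$. By (6) and compactness, there is $\beta\in(0,1)$ such that, for all $w$ near $\mathbf e_1$, every $\theta\in K$ satisfies

$$|\ell^w_m(\theta)|\ge\beta\quad\text{or}\quad\varsigma\,\ell^w_{m-1}(\theta)\le-\beta.\tag{8}$$

Choose such a $w$ with $q_0(w)\ne0$ and $\theta\cdot c(w)\ne0$ for all $\theta\in F\setminus\{0\}$. Put $x=tw$ in (7), and write $P_\theta(t)=\theta\cdot c(tw)$.

For each $\theta\in F\setminus\{0\}$ in turn, apply a power of $d/dt-P_\theta'$ high enough to remove the term containing $e^{P_\theta}$ on the left. The other terms remain polynomials times exponentials. Since $P_\theta$ is nonconstant, this operator maps nonzero polynomials to nonzero polynomials. We obtain a polynomial $q\ne0$ and finitely many finite signed measures $\mu_k$ with

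$$q(t)=\sum_kt^k\int_Ke^{P_\theta(t)}\mu_k(d\theta).\tag{9}$$

The numbers $\omega=e^{i\pi/(2m)}$ and $\omega=e^{-3i\pi/(2m)}$ both satisfy $\omega^m=i$. They give positive and negative values of $\operatorname{Re}\omega^{m-1}$, respectively. Choose the one with $\varsigma\operatorname{Re}\omega^{m-1}>0$. For large $R$ and $|z|\le1/2$, set

$$t=\omega\,(R(1+z))^{1/m},\qquad\text{so that}\quad t^m=iR(1+z).$$

The functions $t^k/q(t)$ are holomorphic on this disc and bounded by a power of $R$. We claim that, uniformly in $\theta\in K$,

$$\int_{-1/2}^{1/2}\frac{t^k}{q(t)}\,e^{-Rz^2+P_\theta(t)}dz=O(R^{-1}).\tag{10}$$

If the second alternative in (8) holds, the leading term of $P_\theta(t)$ is imaginary for real $z$. Hence $\operatorname{Re}P_\theta(t)\le-c_1R^{(m-1)/m}$ for a constant $c_1>0$ and large $R$, which gives (10).

If $\ell^w_m(\theta)\ge\beta$, replace the interval of integration by the polygonal path through $-1/2$, $i\beta/2$, and $1/2$. For $z=u+iv$ on this path,

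$$\operatorname{Re}(-Rz^2+P_\theta(t))\le-R(u^2+\beta v/2)+O(R^{(m-1)/m}).$$

The quantity $u^2+\beta v/2$ is bounded away from zero on the path, so (10) follows. If $\ell^w_m(\theta)\le-\beta$, use the reflected path.

Finally, divide (9) by $q(t)$ and integrate against $e^{-Rz^2}dz$ over $[-1/2,1/2]$. The left side is asymptotic to $\sqrt{\pi/R}$ and the right side is $O(R^{-1})$, a contradiction. $\square$

***Proof of Lemma 2:*** Let $\vartheta(s)=\theta(\xi+sd)$ and $G(\theta)=Z(\theta)\,d\cdot(\theta-\vartheta(0))$. We construct an analytic function $L$ that has the same value and gradient as $G$ along $\vartheta([-\rho_0,\rho_0])$, and that is a $C^1$ limit of functions $L_h$ near this arc. Substituting $L$ for $L_h$ in (2) then gives $H$ and $V$.

Choose finitely many $w$ near $\mathbf e_1$ such that $\ell_m^w(\theta'(\xi_0)d_0)\ne0$ and the forms $\ell_j^w$ span the dual of $R^D$. This is possible because a polynomial $\theta\cdot c$ that vanishes on an open set is zero.

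There are $a\in(0,1]$ and $B\ge1$, common to all $(\xi,d)$ near $(\xi_0,d_0)$, with the following properties on the complex disc $|s|<a$. The functions $\vartheta$ and $\nabla G\circ\vartheta$ are holomorphic and bounded, $|\vartheta'|\le B$, and $\ell_m(\vartheta')\ne0$. Also, for each chosen $w$, the functions $\phi_j=\ell_j^w\circ\vartheta$ satisfy $|1/\phi_m'|\le B$ and $|\phi_j'/\phi_m'|\le B$. The condition $\ell_m(\vartheta')\ne0$ gives the asserted monotonicity.

Using a fixed linear right inverse, write

$$\nabla G(\vartheta(s))=\sum_w\sum_{j=1}^mu_j^w(s)\,\ell_j^w,\tag{11}$$

where the coefficients are holomorphic, bounded by a constant $C_0$, and real for real $s$.

Fix $w$ and omit it from $u_j^w$. Let $u_0(s)=\int_0^s\sum_j\phi_j'u_j$. Define $u_{m+1},u_{m+2},\dots$ by solving for the last term in

$$u_k'=\sum_{j=1}^m\phi_j'\,u_{k+j}.\tag{12}$$

Then (12) holds for all $k\ge0$. With $A_0=B(e+m)$ and $\delta=a-|s|$, we claim that

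$$|u_k(s)|\le C_0A_0^k(k/\delta)^{k/m},\qquad k\ge1.\tag{13}$$

This is clear for $k\le m$. If it holds up to $k+m-1$, Cauchy's estimate on a circle of radius $\delta/(1+k/m)$ gives

$$|u_k'(s)|\le e\,C_0A_0^k\,((k+m)/\delta)^{(k+m)/m}.$$

For $1\le j<m$, we also have $|u_{k+j}(s)|\le C_0A_0^{k+m-1}((k+m)/\delta)^{(k+m)/m}$. Substitution in (12) proves (13) for $k+m$.

Let $\Pi_k(\theta)$ be the coefficient of $t^k$ in $e^{\theta\cdot c(tw)}$, with $\Pi_k=0$ for $k<0$. Then $\nabla\Pi_k=\sum_j\Pi_{k-j}\ell^w_j$. If $\sum_j|\ell_j^w(\theta)|\le r\le1$, Cauchy's estimate on $|t|=(k/r)^{1/m}$ gives

$$|\Pi_k(\theta)|\le e^k(r/k)^{k/m},\qquad k\ge1.$$

Fix $r$ with $eA_0(2r/a)^{1/m}\le1/2$. Fix $r'$ so that $|\theta|\le r'$ implies $\sum_j|\ell^w_j(\theta)|\le r$ for all the chosen $w$. By (13),

$$|u_{k+j}(s)\,\Pi_k(\theta)|=O(k2^{-k})\qquad\text{for }0\le j\le m,\ |s|\le a/2,\ |\theta|\le r'.$$

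Set $\rho_0=\min\{a/4,\,r'/(8B)\}$. The series

$$L^w(s,\theta)=\sum_{k\ge0}u_k(s)\,\Pi_k(\theta-\vartheta(s))$$

converges uniformly for complex $|s|<2\rho_0$ and $|\theta-\vartheta(0)|<r'/2$. Differentiating and rearranging, we get from (12)

$$\partial_sL^w=\sum_k\Big(u_k'-\sum_j\phi_j'u_{k+j}\Big)\Pi_k(\theta-\vartheta(s))=0.$$

Thus $L^w$ depends only on $\theta$. Since $\Pi_0=1$ and $\Pi_k(0)=0$ for $k\ge1$, we have $\nabla L^w(\vartheta(s))=\sum_{j=1}^m u_j(s)\ell_j^w$ and $L^w(\vartheta(0))=0$. By (11), $L=\sum_wL^w$ has the same gradient as $G$ along the arc. Both vanish at $\vartheta(0)$, so their values agree along the arc as well.

Let $K$ be the closed real ball of radius $r'/3$ about $\vartheta(0)$, which contains the arc in its interior. Identify each function on $K$ with its value and gradient. A continuous functional that annihilates all $L_h$ annihilates $\theta\mapsto e^{\theta\cdot c(x)}$ for $x\in U$, and by analyticity for all $x$. It therefore annihilates $e^{(\theta-\vartheta(0))\cdot c(tw)}$, each Taylor coefficient $\Pi_k(\theta-\vartheta(0))$, and finally $L$, whose series at $s=0$ converges in $C^1(K)$. The Hahn–Banach theorem gives the approximation. $\square$

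***Proof of Lemma 3:*** Let $\delta_1=\min\{\delta/4,|d_0|/2\}$, and let $Q^+\subset M$ be a compact neighborhood of $Q$. At each point, the hypothesis of Lemma 2 excludes only a hyperplane of directions. By compactness, there is one $\rho_0$ such that every $\xi\in Q^+$ has a nonempty open set of directions $d$, within $\delta_1$ of $d_0$, for which the conclusions of Lemma 2 hold.

Reducing $\rho_0$, we may keep all these segments in one compact subset of $M$. Then $|H|\le B_1\rho$ on $\xi+[-\rho,\rho]d$, where $B_1>0$ depends only on $Q$, $d_0$, and $\delta$.

*Step 1: A generic starting point.* Choose $v$ with $\ell_m(\theta'(\eta)v)\ne0$. Lemma 1 with $K=\emptyset$ gives $h_0$ that is silent on $F$ and has $H_{h_0}(\eta)=0$ and $V_{h_0}(\eta)=v$. For small $\lambda_0>0$, the test $\lambda_0h_0$ is bounded by $\epsilon$ and sends $\eta$ to $\eta\pm\lambda_0v$ with equal probabilities.

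Put $\xi=\eta+\lambda_0v$ and $F'=F\cup\{\eta,\eta-\lambda_0v\}$. Take $\lambda_0$ small enough that both successors lie in $Q^+\setminus F$, that $|\xi-\eta|\le\delta_1\rho$, and that $\ell_m(\theta(\xi))\notin\ell_m(\theta(F'))$.

*Step 2: A tube.* The map $\pi=(\ell_{m-1},\ell_m)\circ\theta:M\to R^2$ is a submersion. Hence $\pi^{-1}(\pi(F'))$ is a submanifold of codimension two that does not contain $\xi$. The vectors $d$ for which the line $\xi+Rd$ meets it form a smooth image of a manifold of dimension $D-1$, which is a null set. Choose $d$ in the open set above and outside this null set, and let $I=\xi+[-\rho,\rho]d$.

For $\theta^*\in\theta(F')$, at most one point of $\theta(I)$ has the same value of $\ell_m$ as $\theta^*$, and that point has a different value of $\ell_{m-1}$. So $\theta^*$ is separated from $\theta(I)$.

Choose $r\in(0,\delta_1\rho]$ so small that the closed $2r$-neighborhood $T^+$ of $I$ has the following properties. It lies in the neighborhood given by Lemma 2, the points of $\theta(F')$ are separated from $\theta(T^+)$, and $|V-d|\le|d|/4$ and $|H|\le2B_1\rho$ on $T^+$. Let $\Lambda$ be a Lipschitz constant of $V$ on $T^+$. Choose $\iota>0$ with

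$$\iota\le\min\{|d|/4,\ B_1\rho\},\qquad260\,\rho^2\iota^2e^{260\Lambda^2\rho^2}\le r^2/4.\tag{14}$$

Take an approximation from Lemma 2, and use Lemma 1 to cancel its value and gradient on $\theta(F')$. This gives $h\in C_c^\infty(U)$ that is silent on $F'$ and satisfies $|H_h-H|+|V_h-V|\le\iota$ on $T^+$.

*Step 3: Motion in the tube.* Choose $\lambda\in(0,\rho]$ so small that $|\lambda h|\le\min\{\epsilon,1/2\}$ and that the steps of the test $\lambda h$ from $T^+$ have length at most $r$. Apply this test repeatedly from $\xi$, and write $\eta_k=\xi+s_kd+z_k$ with $z_k\perp d$. Let $\tau$ be the exit time from $\{|s|<\rho,\ |z|<r\}$. Up to and including time $\tau$, the chain lies in $T^+$ and $|s_k|\le2\rho$.

By (4), each increment of the martingale $s_k$ before $\tau$ has conditional variance at least $\lambda^2/4$. Hence $\lambda^2E[\tau]\le16\rho^2$. For $N=\lceil64\rho^2/\lambda^2\rceil$, we get $\Pr(\tau>N)\le1/4$ and $N\lambda^2\le65\rho^2$.

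Before $\tau$, the component of $V_h(\eta_k)$ orthogonal to $d$ has norm at most $\Lambda|z_k|+\iota$. Therefore, by (4),

$$E|z_{(k+1)\wedge\tau}|^2\le(1+4\lambda^2\Lambda^2)\,E|z_{k\wedge\tau}|^2+4\lambda^2\iota^2.$$

Iterating and using (14) gives $E|z_{N\wedge\tau}|^2\le r^2/4$. Thus, with probability at least $1/2$, we have $\tau\le N$ and $|z_\tau|<r$. On this event, $\eta_\tau$ is within $2r$ of an end of $I$.

Let $C_2$ be the finite set of all possible values of $\eta_k$ with $k<N\wedge\tau$. The first exit from $C_2$ occurs between $N\wedge\tau$ and $\tau$. Since $V_h\ne0$ on $T^+$ and $T^+\cap F'=\emptyset$, the list

$$(\{\eta\},\lambda_0h_0),\quad(C_2,\lambda h)$$

is a program that avoids $F$. Its first step reaches $\xi$ with probability $1/2$. Properties 2 and 3 follow from $2r+|\xi-\eta|+\rho|d-d_0|\le\delta\rho$. The bias is at most $\lambda^2(3B_1\rho)^2E[\tau]\le144B_1^2\rho^4$. $\square$

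***Proof of Lemma 4:*** Let $\xi$ take the distinct values $\xi_i$ with probabilities $p_i^0$. If there is only one value, use the program $(\emptyset,0)$. Otherwise, choose $r>0$ so that the closed $2r$-neighborhood of the convex hull of the $\xi_i$ lies in $M$. Let $Q$ be the closed $r$-neighborhood.

Take $0<\delta\le\frac12\min_{i\ne j}|\xi_i-\xi_j|$. Then take $\rho$ so small that $\rho(\delta+\max|\xi_i-\xi_j|)\le r$ and that Lemma 3 applies on $Q$ to every $d_0=\xi_i-\xi_j$, $i\ne j$, with a common constant $B$.

We represent each leaf as $\sum_ip_i\xi_i+\zeta$, where $p$ is a probability vector. Initially the only leaf is $\eta$, with $p=p^0$ and $\zeta=0$. Call a leaf *active* if $|\zeta|\le r$ and two coordinates $p_i,p_j$ are at least $2\rho$.

Carry out $\lceil\rho^{-3}\rceil$ rounds. In each round, take the leaves that are active at its start one at a time. At each, append the program of Lemma 3 with $d_0=\xi_i-\xi_j$, avoiding $F$ and all other nodes constructed so far. If a new leaf is displaced from the old one by $sd_0+z$ with $z\perp d_0$, represent it by $p+s(\mathbf e_i-\mathbf e_j)$ and $\zeta+z$.

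For each such move, Lemma 3 and the martingale property give

$$E[s]=0,\quad E[z]=0,\quad|s|\le2\rho,\quad|z|\le\delta\rho,\quad E[s^2]\ge\rho^2/16.$$

Hence $p$ remains a probability vector, both $p$ and $\zeta$ are martingales, and all nodes stay in the $2r$-neighborhood of the convex hull.

Let $N$ be the number of moves in a run. Each move increases $|p|^2\le1$ by at least $\rho^2/8$ in conditional expectation, so $E[N]\le8/\rho^2$. At the exit point, it follows that

$$E|\zeta|^2\le8\delta^2,\qquad\Pr(\text{the leaf is active})\le\Pr(N\ge\rho^{-3})\le8\rho.$$

The total bias is at most $B\rho^4E[N]\le8B\rho^2$.

Now let $\delta\to0$, and let $\rho\to0$ fast enough that $B\rho^2\to0$. Then $\zeta$ and the distance from $p$ to the set of vertices of the simplex tend to zero in probability. Since $E[p]=p^0$, the exit point converges in law to $\xi$. $\square$

***Proof of Theorem 1:*** For necessity, note that the mean belief $E[b_{\eta_k}]$ has moments $\eta$, and that $W_2(E[b_{\eta_k}],\nu)^2\le\bar\Delta(\eta_k,\nu)$. Continuity of the moments gives $\langle\nu,c\rangle=\eta$ for every attainable $\nu$. Sufficiency follows from (a), so it remains to prove (a) and (b).

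*Step 1: Finitely many targets.* Let $X\sim\nu^i$, and let $\mathcal G$ be a finite $\sigma$-field generated by a partition of the values of $X$. For $t\in(0,1)$, the point

$$\xi^i=(1-t)E[c(X)|\mathcal G]+t\eta^i$$

lies in $M$, has finitely many values, and has mean $\eta^i$. Since $\Delta$ is affine in its first argument,

$$E[\Delta(\xi^i,X)]=2(1-t)\,E\big|X-E[X|\mathcal G]\big|^2+t\,E[\Delta(\eta^i,X)].$$

A suitable partition and a small $t$ give $\bar\Delta(\xi^i,\nu^i)<\epsilon$.

*Step 2: The program.* Apply Lemma 4 to $\xi^1,\dots,\xi^r$ in turn, each time avoiding the other roots and all earlier nodes. By (5) and (F1), we can choose the $i$th program so that the exit points of both its run and its fair run satisfy $\bar\Delta(\cdot,\nu^i)<\epsilon$. The concatenation of these lists is a program, and we let $C$ be the union of its sets $C_j$.

*Step 3: The sensor.* Apply Algorithm 1, which gives a $(U,\epsilon)$-faint sensor. The observation $(j,\sigma)$ updates the belief by the map in (3) with $h=h_j$. Given $j$, the sign has the probabilities in (3) in the planning chain. It is fair in the online filter when $x\notin U$.

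At a point of $C_j$, indices larger than $j$ leave the belief unchanged. The first index drawn that is at most $j$ equals $j$ with probability at least $1-\alpha$. From every point of $C$, some path of positive probability leaves $C$, so the exit time $\tau$ is almost surely finite.

After deleting the silent draws, we can couple the planning chain with the run so that their exit points agree with probability at least $E[(1-\alpha)^T]$, where $T$ is the length of the run. This tends to one as $\alpha\to0$. The same holds for the online filter and the fair run. In both cases, $\eta_\tau$ lies in a finite set that does not depend on $\alpha$. By (F1), a small $\alpha$ gives $\bar\Delta(\eta_\tau,\nu^i)<\epsilon$ for both processes and all $i$. This proves (b).

*Step 4: Later times.* In the planning chain, choose $X\sim\nu^i$ with $E[\Delta(\eta_\tau,X)]<\epsilon$, conditionally independent of the chain given $\eta_\tau$. Since $\eta_k$ is a martingale and $\Delta(\cdot,X)$ is affine,

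$$E[\Delta(\eta_k,X);\tau\le k]=E[\Delta(\eta_\tau,X);\tau\le k]<\epsilon.$$

On $\{\tau>k\}$, we have $\Delta(\eta_k,X)\le\max_{\eta\in C}\Delta(\eta,X)$, which is integrable. The contribution of this event therefore tends to zero, and (a) follows. $\square$

***Proof of Corollary 1:*** Each mean belief $E[b_{\eta_k}]$ has moments $\eta$, so $E\langle b_{\eta_k},g\rangle\in[g_-,g_+]$. Conversely, by convexity, the values $\langle\nu,g\rangle$ with $\langle\nu,c\rangle=\eta$ are dense in this interval. Apply Theorem 1(a) with a sufficiently small tolerance, together with (F2) for $\Phi(b)=\langle b,g\rangle$. This proves the second assertion, and letting $\gamma\to1$ proves the first. $\square$

***Proof of Theorem 2:*** The fully observed MDP has a bounded continuous value function $W$. With $\Psi(\eta)=\langle\mathcal R(\eta),W\rangle$, it satisfies

$$W(x)=\min_a\{g(x,a)+\gamma\Psi(\kappa(x,a))\},\qquad J^{\mathcal R}_*=\Psi(\eta^0).$$

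Since $M$ is open and convex, $\langle b,\kappa(\cdot,a)\rangle\in M$ for all $b\in\mathcal P_2(S)$. The function

$$\Phi(b)=\min_a\{\langle b,g(\cdot,a)\rangle+\gamma\Psi(\langle b,\kappa(\cdot,a)\rangle)\}$$

is bounded and continuous by Assumption 1, and $\Phi(\delta_x)=W(x)$.

Fix $\epsilon'\in(0,1)$. We choose the sensors forward in time. Let $\mathcal E_t$ be the finite set of projected beliefs that can occur at the start of period $t$, with $\mathcal E_0=\{\eta^0\}$. Choose a ball $U_t\subset S$ such that $\Pr(x_t\in U_t)\le\epsilon'2^{-t-1}$ under each of the finitely many action sequences of length $t$. This is possible because $S$ contains arbitrarily many disjoint balls.

Apply Theorem 1(a) with the targets $\mathcal R(\eta)$, $\eta\in\mathcal E_t$. By (F2), there are a $(U_t,\epsilon')$-faint sensor $p_t$ and an integer $N_t$ such that

$$\big|E[\Phi(b_{\eta_{N_t}})\mid\eta_0=\eta]-\Psi(\eta)\big|\le\epsilon',\qquad\eta\in\mathcal E_t.\tag{15}$$

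These choices determine the finite set $\mathcal E_{t+1}$.

Let $J_t$ be the optimal projected cost-to-go at the start of period $t$. It satisfies

$$J_t(\eta)=E\Big[\min_a\{\langle b,g(\cdot,a)\rangle+\gamma J_{t+1}(\langle b,\kappa(\cdot,a)\rangle)\}\Big],\qquad b=b_{\eta_{N_t}}.$$

By (15), the numbers $err_t=\max_{\mathcal E_t}|J_t-\Psi|$ satisfy $err_t\le\epsilon'+\gamma\,err_{t+1}$. They are uniformly bounded, so $|J^p_*-J^{\mathcal R}_*|=err_0\le\epsilon'/(1-\gamma)$.

For the true problem, fix any policy. Couple the system with one in which each sensor always produces the noise it produces outside $U_t$. The two systems agree until the first $t$ with $x_t\in U_t$. In the second system, the actions are independent of the initial state and of the transition noise, so such a $t$ exists with probability at most $\epsilon'$. The optimal value of the second system is $J_{ol}$. Hence $|J_*-J_{ol}|\le2\epsilon'\sup|g|/(1-\gamma)$, and a small $\epsilon'$ proves both assertions. $\square$
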